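\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\nE}{\mathbb{E}}
\newcommand{\np}{\mathbb{P}}
\newcommand{\nM}{\mathbb{M}}
\newcommand{\nr}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Rbar}{\overline{R}}
\newcommand{\wbar}{\overline{\omega}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\avg}{\frac1T\sum_{t=1}^T}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\Ent}{\mathrm{Ent}}
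\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eqdef}{\triangleq}

\title{Growth-Optimal Portfolio Selection under\\ Arbitrary Law-Invariant Risk Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uziel and El-Yaniv studied investment strategies that, in stationary and ergodic markets, keep the average conditional value at risk (CVaR) below a threshold and grow as fast as any strategy that does so. We determine exactly which risk measures admit such a universal strategy. A law-invariant monetary risk measure, convex or not, admits one if and only if it is weakly continuous or is dominated by the entropic risk, in which case the constraint never binds. Value at risk and some coherent measures admit none. We also consider safe strategies, which respect the threshold under every market process, stationary or not. For every law-invariant monetary risk measure we construct a safe strategy that is growth-optimal among safe strategies in all stationary and ergodic markets, and we characterize the measures for which safety costs no growth. CVaR is one of them.
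\end{abstract}

\section{Introduction}

An investor who is given a risk limit faces two learning problems. She must learn which portfolios grow fastest, and she must learn how risky they are. The second problem is of a different kind. The return of a portfolio is observed at the end of the day, but its risk is a property of a conditional distribution that is never observed.

Without a risk limit, stationary and ergodic markets are well understood. The best growth rate is known \cite{AC88,A94}, and it can be attained with no knowledge of the process \cite{A92,GLU06,GUW08}. Uziel and El-Yaniv \cite{UE18}, building on their work on multi-objective prediction \cite{UE17}, added the requirement that the long-run average of the daily CVaR be at most $\gamma$. Their main theorem asserts that a nearest neighbor strategy is \emph{$\gamma$-universal}: it meets the requirement and grows as fast as any strategy that meets it. They assume that distances between windows of market vectors are continuously distributed and that a Lagrange multiplier is unique. Their method depends on convexity and on the formula of \cite{RU00}, which writes CVaR as a minimum of expectations. They close by suggesting that it can be adapted to optimized certainty equivalents, mixtures of CVaR and law-invariant coherent risk measures.

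A second line of work drops stationarity. Against an adversary one cannot compete with the best decision that satisfies an average constraint in hindsight, and Mannor et al.\ \cite{MTY09} replace this target by a convex envelope. Recently, Chen et al.\ \cite{CSDL26} controlled the empirical CVaR of an adversarial sequence. Yeh et al.\ \cite{YZYW26} treated empirical optimized certainty equivalents, with regret bounds against fixed decisions that are feasible on nearly every round. These results concern the empirical distribution of the realized losses, and they do not give the optimal growth rate of a dependent market. Characterizations of risk measures are known for other tasks, such as elicitation \cite{EMWW21}, estimation from independent samples \cite{K26} and conformal calibration \cite{CRC26}. We know of none for universal investment.

We work in the framework of \cite{UE18} and allow any law-invariant monetary risk measure. We first construct a $\gamma$-universal strategy for every weakly continuous risk measure. It needs neither convexity nor the two assumptions above. We then call a strategy \emph{$\gamma$-safe} if it meets the risk requirement under every process, and for every risk measure we construct a safe strategy whose growth rate is the best among safe strategies in every stationary and ergodic market (Theorem~\ref{thm:main}). For CVaR this strategy is also $\gamma$-universal, and under any process, with a prescribed probability, its average risk is at most $\gamma$ at all times. Finally, we prove converses that identify the risk measures admitting a universal strategy, and those admitting one that is both universal and safe (Theorem~\ref{thm:char}). In particular, the extension suggested in \cite{UE18} is possible for a coherent measure exactly when the risk it assigns to a unit loss vanishes with the probability of that loss.

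\section{Online Portfolio Selection}
\label{sec:game}

A \emph{game} consists of a compact set $\cX\subset\nr^n$ of market vectors, a compact convex set $\cB$ of portfolios in a Euclidean space, and a continuous daily return $g:\cB\times\cX\to(0,\infty)$ that is affine in the portfolio. There is a \emph{cash portfolio} $\bb^0$ with $g(\bb^0,\cdot)\equiv1+r$, where $r\ge0$ is the interest rate.

The main example is the \emph{leveraged game} of \cite{GOW12,UE18}. Here $\cX=[1-B,1+B]^n$ with $0<B<1$. A portfolio lists long and short positions $b_i^+,b_i^-\ge0$ of total size at most $L$, and
\begin{equation}
\label{eq:lev}
g(\bb,x)=1+r+\sum_{i=1}^n b_i^+(x_i-1-r)+\sum_{i=1}^n b_i^-(1-x_i).
\end{equation}
The leverage $L>0$ satisfies $L(B+r)<1+r$, so that $g$ is positive.

The daily loss is $\omega(\bb,x)\eqdef-\log g(\bb,x)$. Fix $M>0$ with $|\omega|\le M$, and let $\gamma_0\eqdef-\log(1+r)$ be the loss of cash. We write $\cP(\cX)$ for the compact space of probability laws on $\cX$ with the weak topology, and set
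\[
\ell(\bb,Q)\eqdef\int\omega(\bb,x)\,Q(dx),\qquad
\Delta(\bb,\bb')\eqdef\max_{x\in\cX}|\omega(\bb,x)-\omega(\bb',x)|.
\]
A \emph{market} is any $\cX$-valued process $X_1,X_2,\ldots$. A \emph{strategy} $\bS$ chooses the portfolio $\bb_t$ as a Borel function of $X_1^{t-1}=(X_1,\ldots,X_{t-1})$. Its average loss is
\[
\wbar_T(\bS)\eqdef\avg\omega(\bb_t,X_t).
\]
One dollar grows to $e^{-T\wbar_T(\bS)}$ in $T$ days, so the average growth rate is $-\wbar_T(\bS)$.

\section{Introducing General Risk Measures}

We write $\rho(Z)$ for the value of a functional $\rho$ at the law of a random loss $Z$, and $\delta_z$ for the point mass at $z$.

\begin{defn}[Risk measure]
A (law-invariant monetary) risk measure is a real function $\rho$ of compactly supported laws on $\nr$, Borel on each $\cP([-K,K])$, such that $\rho(0)=0$, $\rho(Z+c)=\rho(Z)+c$ for $c\in\nr$, and $\rho(Z)\le\rho(Z')$ whenever $Z\le Z'$. It is called
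\begin{itemize}
\item \emph{continuous} if it is weakly continuous on each $\cP([-K,K])$;
\item \emph{mixture concave} if $\rho(p\mu+(1-p)\mu')\ge p\rho(\mu)+(1-p)\rho(\mu')$ for all laws $\mu,\mu'$ and all $p\in(0,1)$;
\item \emph{coherent} \cite{ADEH99} if it is subadditive and positively homogeneous in $Z$.
\end{itemize}
\end{defn}

By the formula of Rockafellar and Uryasev \cite{RU00},
\[
\CVaR_\alpha(Z)=\min_{c}\Big\{c+\frac1{1-\alpha}\nE(Z-c)^+\Big\},
\]
where $c$ may be restricted to $[-K,K]$ if $|Z|\le K$. Hence CVaR is continuous and mixture concave. The same argument applies to optimized certainty equivalents with a finite utility function \cite{BT07}, and both properties pass to mixtures of $\CVaR_\alpha$ over $\alpha\in[0,1)$. The \emph{entropic risk} $\Ent(Z)\eqdef\log\nE e^Z$ has both as well. The value at risk $\VaR_\alpha(Z)\eqdef\min\{z:\np(Z\le z)\ge\alpha\}$, $0<\alpha<1$, has neither.

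The risk of a portfolio when the market vector has law $Q$ is
\[
R(\bb,Q)\eqdef\rho(\omega(\bb,X)),\qquad X\sim Q.
\]
The definition gives
\begin{equation}
\label{eq:basic}
|R|\le M,\qquad R(\bb^0,Q)=\gamma_0,\qquad |R(\bb,Q)-R(\bb',Q)|\le\Delta(\bb,\bb').
\end{equation}
If $\rho$ is continuous, then $R$ is jointly continuous. The next definition relates risk to quantities that the investor can observe.

\begin{defn}[Certificate and envelope]
A \emph{certificate} for $\bb$ is a continuous function $f:\cX\to\nr$ with $\int f\,dQ\ge R(\bb,Q)$ for all $Q\in\cP(\cX)$. The \emph{envelope} $\Rbar(\bb,\cdot)$ is the least upper semicontinuous concave majorant of $R(\bb,\cdot)$ on $\cP(\cX)$.
\end{defn}

For CVaR, each function $c+(\omega(\bb,\cdot)-c)^+/(1-\alpha)$ is a certificate. Risk measures that are minima of expectations are studied in \cite{EMWW21}. What we need is that the envelope is continuous, however irregular $\rho$ may be.

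\begin{lem}[Regularity of the envelope]
\label{lem:env}
For every risk measure, $\Rbar$ is continuous on $\cB\times\cP(\cX)$, satisfies (\ref{eq:basic}) in place of $R$, and
\[
\Rbar(\bb,Q)=\inf\Big\{\int f\,dQ:\ f\text{ is a certificate for }\bb\Big\}.
\]
If $\rho$ is continuous and mixture concave, then $\Rbar=R$. If $\rho=\VaR_\alpha$, then $\Rbar(\bb,Q)$ is the $\CVaR_\alpha$ of $\omega(\bb,X)$ for $X\sim Q$.
\end{lem}

The last statement is a form of a known relation between distortion risk measures and their concave envelopes \cite{PWW20}. All proofs are given in the supplementary material that follows the references.

\section{Optimality of $\cV(R)$ and $\cV(\Rbar)$}

Let $P_t$ be the conditional law of $X_t$ given $X_1^{t-1}$. Fix a threshold $\gamma>\gamma_0$. This includes every $\gamma>0$.

\begin{defn}[$\gamma$-bounded, $\gamma$-safe and $\gamma$-universal strategies]
A strategy $\bS$ is \emph{$\gamma$-bounded} in a given market if
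\[
\limsup_{T\to\infty}\avg R(\bb_t,P_t)\le\gamma\quad a.s.
\]
It is \emph{$\gamma$-safe} if it is $\gamma$-bounded in every market. It is \emph{$\gamma$-universal} if, in every stationary and ergodic market, it is $\gamma$-bounded and $\limsup_T(\wbar_T(\bS)-\wbar_T(\bS'))\le0$ a.s.\ for every $\bS'$ that is $\gamma$-bounded in that market.
\end{defn}

For CVaR, the first and third notions are those of \cite{UE18}. Since strategies are deterministic, safety also covers markets that react to the investor's portfolios.

Extend a stationary and ergodic market to all integer times, and let $P_\infty$ be the conditional law of $X_0$ given $X_{-1},X_{-2},\ldots$. Let $C$ denote $\Rbar$, or $R$ when $\rho$ is continuous. Define
\begin{equation}
\label{eq:value}
h(\lambda,Q)\eqdef\min_{\bb\in\cB}\big\{\ell(\bb,Q)+\lambda(C(\bb,Q)-\gamma)\big\},\qquad
\cV(C)\eqdef\sup_{\lambda\ge0}\nE\,h(\lambda,P_\infty).
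\end{equation}

In (\ref{eq:value}) one multiplier serves all pasts. The benchmark of \cite{UE18} is instead
\[
\mathcal W^*=\nE\min\{\ell(\bb,P_\infty):R(\bb,P_\infty)\le\gamma\}.
\]
Weak duality gives $\cV(R)\le\mathcal W^*$. The inequality can be strict, because a $\gamma$-bounded strategy may move risk between days. For example, take one stock, $r=0$, $L=1$, $\rho=\CVaR_\alpha$ with $\alpha\ge1/2$, and $\gamma=\frac12\log\frac{10}9$. Let $X_t=1$ on alternate days, with a random phase, and let $X_t$ be $0.9$ or $1.2$ by a fair coin on the other days. On the latter days expected growth is strictly increasing in the net position. Holding position $1$ throughout is $\gamma$-bounded, while $\mathcal W^*$ permits at most $10(1-\sqrt{0.9})<0.52$. Thus the lower bound $\mathcal W^*$ of \cite[Theorem~2]{UE18} can fail when the multiplier depends on the past. We use no result of that paper.

\begin{thm}[Optimality of $\cV(R)$ and $\cV(\Rbar)$]
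\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(a)] Let $\rho$ be continuous. In a stationary and ergodic market, every $\gamma$-bounded strategy has $\liminf_T\wbar_T\ge\cV(R)$ a.s.
\item[(b)] Let $\rho$ be any risk measure. A strategy is $\gamma$-safe if and only if, in every market,
\begin{equation}
\label{eq:envbounded}
\limsup_{T\to\infty}\avg\Rbar(\bb_t,P_t)\le\gamma\quad a.s.
\end{equation}
In a stationary and ergodic market, every $\gamma$-safe strategy has $\liminf_T\wbar_T\ge\cV(\Rbar)$ a.s.
\end{itemize}
\end{thm}

The reason for (b) is that a market whose conditional laws are mixtures is itself a mixture of markets in which the component used on each day is fixed in advance. A safe strategy must be $\gamma$-bounded in all of these.

\section{Price-and-Audit Investment Strategy}
\label{sec:alg}

We now attain both bounds with a strategy that we call \emph{Price-and-Audit} (PA), given in Algorithm~\ref{alg:pa}. It consists of a forecast, a price of risk, and an optional audit. The forecast comes from the following known result, which is stated in this form in \cite[Section~I]{MYA97}.

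\begin{thm}[\cite{A92,MYG96}]
\label{thm:algoet}
There are Borel maps $\Qhat:\cX^k\to\cP(\cX)$, $k\ge0$, such that for every stationary $\cX$-valued process, $\Qhat(X_{-k}^{-1})\to P_\infty$ weakly a.s.\ as $k\to\infty$.
\end{thm}

On day $t$ the strategy forms $\Qhat_t\eqdef\Qhat(X_1^{t-1})$ and minimizes the forecast loss plus $\lambda_t$ times the forecast risk. The price $\lambda_t$ rises when the forecast risk exceeds $\gamma$, as in the drift-plus-penalty method \cite{N10}. Portfolios are never averaged, so $\rho$ need not be convex.

Without stationarity the forecasts may be wrong indefinitely. The audit therefore chooses a certificate $f_t$ for each portfolio played, and accumulates the difference between $f_t(X_t)$ and the forecast risk. When this account is too high the strategy holds cash. Falling back on a default action in this way is borrowed from conservative bandit algorithms \cite{WSLS16}.

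The certificates must also be learned. One that is nearly tight at $\Qhat_t$ may be too steep to be tight at $P_t$, and Theorem~\ref{thm:algoet} gives no rate. We therefore aggregate experts $k=1,2,\ldots$, one for each accuracy. By Lemma~\ref{lem:env} and compactness of $\cB\times\cP(\cX)$, there is a finite set $\cF_k$ of pairs $(\bb',f')$, with $f'$ a certificate for $\bb'$, such that
\begin{equation}
\label{eq:net}
\min_{(\bb',f')\in\cF_k}\Big\{\int f'\,dQ+\Delta(\bb,\bb')\Big\}\le\Rbar(\bb,Q)+\frac1k
\qquad\text{for all }\bb,Q.
\end{equation}
Given $\delta\in(0,1)$, set
\begin{gather*}
\sigma\eqdef\gamma-\gamma_0,\qquad D\eqdef M+|\gamma|,\qquad \Lambda\eqdef 2M/\sigma+D,\qquad K_t\eqdef Dt^{1/8},\\
a_t\eqdef K_t\sqrt{2t\log(t(t+1)/\delta)},\qquad m_t\eqdef a_t+2K_t+\Lambda\sqrt t .
\end{gather*}
Expert $k$ takes the first pair attaining the minimum in (\ref{eq:net}) at $(\bb_t,\Qhat_t)$ and proposes $f_{t,k}\eqdef f'+\Delta(\bb_t,\bb')$. If this function has supremum norm above $K_t$, it proposes the constant $M$ instead. By (\ref{eq:basic}), $f_{t,k}$ is a certificate for $\bb_t$ in both cases. The proposals are combined by the Weak Aggregating Algorithm \cite{KV05}.

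\begin{algorithm}[tb]
\caption{Price-and-Audit Investment Strategy (PA)}
\label{alg:pa}
\begin{algorithmic}
\State \textbf{Input:} $\rho$, $\gamma$, $\delta$. Put $C=\Rbar$ with the audit, and $C=R$ without it.
\State $\lambda_1=0$, $A_0=0$.
\For{$t=1,2,\ldots$}
\If{the audit is on and $A_{t-1}>-m_t$} \Comment{idle day}
\State $\bb_t=\bb^0$, \ $c_t=\gamma$, \ and $f_{t,k}\equiv\gamma_0$ for all $k$.
\Else \Comment{active day}
\State $\bb_t=$ the lexicographically first minimizer of $\ell(\cdot,\Qhat_t)+\lambda_tC(\cdot,\Qhat_t)$.
\State $c_t=C(\bb_t,\Qhat_t)$. If the audit is on, collect the proposals $f_{t,k}$.
\EndIf
\State Play $\bb_t$ and observe $X_t$.
\State $\lambda_{t+1}=\big(\lambda_t+(c_t-\gamma)/\sqrt t\,\big)^+$.
\If{the audit is on}
\State $p_{t,k}\propto2^{-k}\exp\big(-t^{-1/2}\sum_{s<t}f_{s,k}(X_s)\big)$, with $\sum_kp_{t,k}=1$.
\State $f_t=\sum_kp_{t,k}f_{t,k}$, \quad $A_t=A_{t-1}+f_t(X_t)-c_t$.
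\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis has three steps. The price keeps the forecast risk within budget on every sequence. The audit transfers this bound to the true risk in every market. In a stationary and ergodic market the idle days have density zero, and the price moves slowly enough for the ergodic theorem to apply as if it were constant.

\begin{thm}[$\gamma$-universality and $\gamma$-safety]
\label{thm:main}
Consider any game and any $\gamma>\gamma_0$.
\begin{itemize}
\item[(a)] If $\rho$ is continuous, then PA without the audit is $\gamma$-universal, and $\wbar_T\to\cV(R)$ a.s.\ in every stationary and ergodic market.
\item[(b)] For every risk measure, PA with the audit is $\gamma$-safe, and in every market
\[
\np\Big(\avg R(\bb_t,P_t)\le\gamma\ \text{ for all }T\ge1\Big)\ge1-\delta .
\]
In every stationary and ergodic market $\wbar_T\to\cV(\Rbar)$ a.s., so no $\gamma$-safe strategy has a higher growth rate.
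\item[(c)] If $\rho$ is continuous and mixture concave, then PA with the audit is both $\gamma$-safe and $\gamma$-universal.
\end{itemize}
\end{thm}

For CVaR in the leveraged game, part (c) provides the $\gamma$-universality of \cite[Theorem~3]{UE18} without the assumptions on distances and on the multiplier. The limiting loss is at most $\mathcal W^*$, and the risk guarantee holds at all times and in all markets.

\section{Impossibility Results}

The hypotheses in parts (a) and (c) of Theorem~\ref{thm:main} are necessary, with one exception. A log-optimal portfolio has entropic risk at most $\gamma_0$, so a constraint never binds if $\rho\le\Ent$, that is, if $\rho(Z)\le\Ent(Z)$ for all bounded $Z$.

\begin{thm}[Characterization]
\label{thm:char}
Let $\rho$ be a risk measure.
\begin{itemize}
\item[(a)] A $\gamma$-universal strategy exists in every game and for every $\gamma>0$ if and only if $\rho$ is continuous or $\rho\le\Ent$.
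\item[(b)] A strategy that is both $\gamma$-universal and $\gamma$-safe exists in every game and for every $\gamma>0$ if and only if either $\rho$ is continuous and mixture concave, or $\rho\le\Ent$.
\end{itemize}
\end{thm}

To prove necessity in (a), we superimpose ever rarer periodic shocks. With finitely many periods, the shocks eventually become predictable. With infinitely many, no finite history rules a shock out, and a discontinuous risk measure reacts to this. A strategy cannot tell the two situations apart. Arguments that fool a universal scheme at infinitely many scales go back to Bailey \cite{B76} and Ryabko \cite{R88}. For the usual risk measures the failure already occurs in the game of \cite{UE18}.

\begin{cor}
\label{cor:lev}
Fix a leveraged game with $B>r$.
\begin{itemize}
\item[(a)] A coherent risk measure admits a $\gamma$-universal strategy for every $\gamma>\gamma_0$ if and only if $\lim_{p\downarrow0}\rho((1-p)\delta_0+p\delta_1)=0$.
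\item[(b)] For each $\alpha\in(0,1)$ there is $\gamma>\gamma_0$ for which $\VaR_\alpha$ admits no $\gamma$-universal strategy. For every $\gamma>\gamma_0$, a strategy is $\gamma$-safe for $\VaR_\alpha$ if and only if it is $\gamma$-safe for $\CVaR_\alpha$.
\end{itemize}
If $r$ is small enough, given $\rho$, $B$ and $L$, the thresholds at which universality fails can be taken positive.
\end{cor}

Table~\ref{tab:ex} lists examples. The measure in its second row is coherent and continuous. At $(1-p)\delta_0+p\delta_1$ with $0.1\le p\le0.5$ it equals $\max\{2p,(1+p)/2\}$. This is not concave in $p$, and it exceeds the entropic risk at $p=1/2$.

\begin{table}[tb]
\caption{Existence of strategies in all games and for all $\gamma>0$.}
\label{tab:ex}
\centering
\small
\begin{tabular}{lccc}
\toprule
Risk measure & Best safe & Universal & Universal and safe\\
\midrule
$\CVaR_\alpha$ and mixtures over $\alpha<1$ & yes & yes & yes\\
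$\max\{\CVaR_{0.5},\frac12(\nE+\CVaR_{0.9})\}$ & yes & yes & no\\
$\VaR_\alpha$; essential supremum & yes & no & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}

Apart from constraints that never bind, two properties of a risk measure decide what an investor can achieve. Continuity decides whether the constrained growth rate of an ergodic market can be learned. Mixture concavity decides whether it can be learned while the limit is also respected in every other market. For any risk measure, an investor who insists on safety is in effect constrained by the envelope, and can reach the best growth rate that the envelope allows.

The results concern bounded markets and, as in \cite{UE18}, risk conditional on the observed history. The growth guarantees are asymptotic. PA establishes existence and is not a practical algorithm: its forecasts need very long records, and it solves a possibly nonconvex problem each day. Efficient versions, and limits on the risk of losses over several days, are left open.

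\begin{thebibliography}{99}
\small
\bibitem{A92} P.~Algoet. Universal schemes for prediction, gambling and portfolio selection. \emph{Ann. Probab.}, 20:901--941, 1992.
\bibitem{A94} P.~Algoet. The strong law of large numbers for sequential decisions under uncertainty. \emph{IEEE Trans. Inform. Theory}, 40:609--633, 1994.
\bibitem{AC88} P.~Algoet and T.~Cover. Asymptotic optimality and asymptotic equipartition properties of log-optimum investment. \emph{Ann. Probab.}, 16:876--898, 1988.
\bibitem{ADEH99} P.~Artzner, F.~Delbaen, J.-M.~Eber, and D.~Heath. Coherent measures of risk. \emph{Math. Finance}, 9:203--228, 1999.
\bibitem{B76} D.~Bailey. \emph{Sequential Schemes for Classifying and Predicting Ergodic Processes}. PhD thesis, Stanford University, 1976.
\bibitem{BT07} A.~Ben-Tal and M.~Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. \emph{Math. Finance}, 17:449--476, 2007.
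\bibitem{BS78} D.~Bertsekas and S.~Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.
\bibitem{B57} L.~Breiman. The individual ergodic theorem of information theory. \emph{Ann. Math. Statist.}, 28:809--811, 1957.
\bibitem{CSDL26} C.~Chen, J.~Shen, Z.~Deng, and L.~Lei. Adversarially robust control of conditional value-at-risk via Rockafellar--Uryasev conformal inference. arXiv:2606.00320, 2026.
\bibitem{CRC26} \emph{A complete characterization of risk functionals for conformal risk control}. arXiv:2612.14483, 2026.
\bibitem{EMWW21} P.~Embrechts, T.~Mao, Q.~Wang, and R.~Wang. Bayes risk, elicitability, and the Expected Shortfall. \emph{Math. Finance}, 31:1190--1217, 2021.
\bibitem{GLU06} L.~Gy\"orfi, G.~Lugosi, and F.~Udina. Nonparametric kernel-based sequential investment strategies. \emph{Math. Finance}, 16:337--357, 2006.
\bibitem{GOW12} L.~Gy\"orfi, G.~Ottucs\'ak, and H.~Walk. \emph{Machine Learning for Financial Engineering}. World Scientific, 2012.
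\bibitem{GUW08} L.~Gy\"orfi, F.~Udina, and H.~Walk. Nonparametric nearest neighbor based empirical portfolio selection strategies. \emph{Statistics \& Decisions}, 26:145--157, 2008.
\bibitem{KV05} Y.~Kalnishkan and M.~Vyugin. The weak aggregating algorithm and weak mixability. In \emph{COLT}, pages 188--203, 2005.
\bibitem{K26} T.~Kania. Coherent risk from finite models. arXiv:2602.00784, 2026.
\bibitem{MTY09} S.~Mannor, J.~Tsitsiklis, and J.~Y.~Yu. Online learning with sample path constraints. \emph{J. Mach. Learn. Res.}, 10:569--590, 2009.
\bibitem{MYA97} G.~Morvai, S.~Yakowitz, and P.~Algoet. Weakly convergent nonparametric forecasting of stationary time series. \emph{IEEE Trans. Inform. Theory}, 43:483--498, 1997.
\bibitem{MYG96} G.~Morvai, S.~Yakowitz, and L.~Gy\"orfi. Nonparametric inference for ergodic, stationary time series. \emph{Ann. Statist.}, 24:370--379, 1996.
\bibitem{N10} M.~Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
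\bibitem{PWW20} S.~Pesenti, Q.~Wang, and R.~Wang. Optimizing distortion riskmetrics with distributional uncertainty. arXiv:2011.04889, 2020.
\bibitem{RU00} R.~T.~Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk}, 2:21--42, 2000.
\bibitem{R88} B.~Ryabko. Prediction of random sequences and universal coding. \emph{Problems Inform. Transmission}, 24:87--96, 1988.
\bibitem{UE17} G.~Uziel and R.~El-Yaniv. Multi-objective non-parametric sequential prediction. arXiv:1703.01680, 2017.
\bibitem{UE18} G.~Uziel and R.~El-Yaniv. Growth-optimal portfolio selection under CVaR constraints. In \emph{AISTATS}, PMLR 84:48--57, 2018. Theorem numbers refer to arXiv:1705.09800.
\bibitem{WSLS16} Y.~Wu, R.~Shariff, T.~Lattimore, and C.~Szepesv\'ari. Conservative bandits. In \emph{ICML}, 2016.
\bibitem{YZYW26} C.~Yeh, N.~Zhang, Y.~Yue, and A.~Wierman. Online conformal risk control with regret guarantees via constrained online optimization. arXiv:2612.35662, 2026.
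\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Preliminaries}

Averages of uniformly bounded martingale differences tend to zero a.s. We call this the \emph{martingale law}. It shows that $\wbar_T=\avg\ell(\bb_t,P_t)+o(1)$ a.s.\ for every strategy and every market.

In a stationary and ergodic market, let $P_t^\infty$ be the conditional law of $X_t$ given $X_{-\infty}^{t-1}$. This is a stationary and ergodic sequence with $P_0^\infty=P_\infty$. Breiman's ergodic theorem \cite{B57} states that if uniformly bounded functions $\psi_t$ of the process converge a.s.\ to $\psi$, then the averages of $\psi_t$, evaluated at the process shifted by $t$, converge a.s.\ to $\nE\psi$. Let $\dist$ be a metric for $\cP(\cX)$. The conditional law of $X_0$ given $X_{-k}^{-1}$ tends to $P_\infty$ a.s., by martingale convergence. Together with Theorem~\ref{thm:algoet} and Breiman's theorem, this gives
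\begin{equation}
\label{eq:swap}
\avg\big(\dist(\Qhat_t,P_t)+\dist(P_t,P_t^\infty)\big)\to0\quad a.s.
\end{equation}
Thus $\Qhat_t$, $P_t$ and $P_t^\infty$ can be exchanged, with error $o(1)$, in a time average of functions taken from a bounded equicontinuous family on $\cP(\cX)$.

For laws on $\nr$ and $\epsilon\ge0$, write $\mu\preceq_\epsilon\mu'$ if there are $Z\sim\mu$ and $Z'\sim\mu'$ with $Z\le Z'+\epsilon$. Equivalently, the distribution functions satisfy $F_\mu(z+\epsilon)\ge F_{\mu'}(z)$ for all $z$. This relation implies $\rho(\mu)\le\rho(\mu')+\epsilon$.

\begin{lem}
\label{lem:sandwich}
Let $\mu_k\to\mu$ weakly on $[z^-,z^+]$, and let $\epsilon>0$ and $s\in(0,1)$. For all large $k$,
\[
(1-s)\mu+s\delta_{z^-}\ \preceq_\epsilon\ \mu_k\ \preceq_\epsilon\ (1-s)\mu+s\delta_{z^+}.
\]
\end{lem}

\begin{proof}
For the second relation we need $F_{\mu_k}(z+\epsilon)\ge(1-s)F_\mu(z)$ for $z<z^+$. This is trivial for $z$ below the least point $z_0$ of the support of $\mu$. Put $\eta=\min\{\epsilon/2,\,sF_\mu(z_0+\epsilon/2)\}>0$. For large $k$ the L\'evy distance between $\mu_k$ and $\mu$ is less than $\eta$. Then for all $z\ge z_0$,
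\[
F_{\mu_k}(z+\epsilon)\ge F_\mu(z+\epsilon/2)-\eta\ge(1-s)F_\mu(z+\epsilon/2)\ge(1-s)F_\mu(z).
\]
The first relation follows by the reflection $z\mapsto-z$.
\end{proof}

\section{Proof of Lemma~\ref{lem:env}}

Fix $\bb$. Let $x^-$ minimize and $x^+$ maximize $\omega(\bb,\cdot)$, and put $Q^s=(1-s)Q+s\delta_{x^+}$. For laws on $\cX$, let $Q\preceq_\epsilon Q'$ refer to the corresponding laws of $\omega(\bb,X)$. Define
\[
H(Q)=\sup\Big\{\sum_jp_jR(\bb,Q_j):\ Q=\sum_jp_jQ_j\Big\},
\]
where the supremum is over finite mixtures with positive weights. This is the least concave majorant of $R(\bb,\cdot)$, and $|H|\le M$.

\paragraph{Monotonicity.} Suppose $Q\preceq_\epsilon Q'$. Couple the two losses, and draw each market vector from its conditional law given its loss. This yields $X\sim Q$ and $X'\sim Q'$ with $\omega(\bb,X)\le\omega(\bb,X')+\epsilon$ a.s. Let $\Pi$ be the conditional kernel of $X'$ given $X$. If $Q=\sum_jp_jQ_j$, then $Q'=\sum_jp_jQ_j\Pi$. Also $Q_j\preceq_\epsilon Q_j\Pi$, because $Q_j\ll Q$. Hence
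\begin{equation}
\label{eq:mono}
Q\preceq_\epsilon Q'\quad\Longrightarrow\quad H(Q)\le H(Q')+\epsilon.
\end{equation}
In particular $H(Q^s)$ is nondecreasing in $s$, so $G(Q)\eqdef\lim_{s\downarrow0}H(Q^s)$ exists and $G\ge H$. The map $Q\mapsto Q^s$ is affine and preserves $\preceq_\epsilon$. Therefore $G$ is concave and also satisfies (\ref{eq:mono}).

\paragraph{Continuity.} Let $Q_k\to Q$, $\epsilon>0$ and $0<s<1/2$. By Lemma~\ref{lem:sandwich}, for large $k$,
\begin{align*}
G(Q_k)&\le G(Q^s)+\epsilon\le H(Q^{2s})+\epsilon,\\
G(Q_k)&\ge G((1-s)Q+s\delta_{x^-})-\epsilon\ge(1-s)G(Q)-sM-\epsilon .
\end{align*}
Letting $s,\epsilon\to0$ shows that $G$ is continuous. Any upper semicontinuous concave majorant $G'$ of $R(\bb,\cdot)$ dominates $H$, so $G'(Q)\ge\limsup_{s\downarrow0}G'(Q^s)\ge G(Q)$. Thus $\Rbar(\bb,\cdot)=G$. We record that
\begin{equation}
\label{eq:decomp}
\Rbar(\bb,Q)\le H(Q^s)\qquad\text{for every }s\in(0,1).
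\end{equation}
The function $\Rbar(\bb',\cdot)+\Delta(\bb,\bb')$ is a continuous concave majorant of $R(\bb,\cdot)$. This gives the last inequality of (\ref{eq:basic}) for $\Rbar$, and hence joint continuity. The rest of (\ref{eq:basic}) is immediate.

\paragraph{Certificates.} By the Hahn--Banach theorem, a continuous concave function on $\cP(\cX)$ is the infimum of its majorants of the form $Q\mapsto\int f\,dQ$ with $f$ continuous. Such a map dominates $\Rbar(\bb,\cdot)$ exactly when it dominates $R(\bb,\cdot)$, which proves the formula. If $\rho$ is continuous and mixture concave, $R(\bb,\cdot)$ is continuous and concave, so it is its own envelope.

\paragraph{Value at risk.} Since $\VaR_\alpha\le\CVaR_\alpha$, the envelope is at most $\CVaR_\alpha$. Conversely, take $\beta\in(1-\alpha,1)$ and write $Q=\beta Q'+(1-\beta)Q''$, where $\beta Q'$ carries the largest losses. Then $\ell(\bb,Q')$ is the $\CVaR_{1-\beta}$ of the loss under $Q$. Split $Q'=\sum_jp_jQ_j$ so that the loss under $Q_j$ lies in an interval $[z_j,z_j+\epsilon]$. The laws $\beta Q_j+(1-\beta)Q''$ average to $Q$. The $j$th has value at risk at least $z_j$, because $1-\beta<\alpha$. So $H(Q)\ge\ell(\bb,Q')-\epsilon$. Let $\epsilon\downarrow0$ and $\beta\downarrow1-\alpha$. \qed

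\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{The lower bounds.} For each $\lambda\ge0$ we have $\ell(\bb_t,P_t)+\lambda(C(\bb_t,P_t)-\gamma)\ge h(\lambda,P_t)$, and $h$ is continuous. The martingale law, (\ref{eq:swap}) and the ergodic theorem give, for every strategy,
\begin{equation}
\label{eq:weak}
\liminf_{T\to\infty}\Big\{\wbar_T+\lambda\Big(\avg C(\bb_t,P_t)-\gamma\Big)\Big\}\ge\nE\,h(\lambda,P_\infty)\quad a.s.
\end{equation}
Suppose that $\limsup_T\avg C(\bb_t,P_t)\le\gamma$ a.s. Taking the supremum over rational $\lambda$ gives $\liminf_T\wbar_T\ge\cV(C)$. This proves (a), and reduces (b) to the stated equivalence. As $R\le\Rbar$, it remains to show that a safe strategy satisfies (\ref{eq:envbounded}).

\paragraph{Perturbing the market.} Let $\np$ be the law of any market, and fix Borel versions of its kernels $P_t$. Let $x_t^+$ be the lexicographically first maximizer of $\omega(\bb_t,\cdot)$, and let $\np'$ be the law with kernels
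\[
P'_t=(1-2^{-t})P_t+2^{-t}\delta_{x_t^+}.
\]
The inequality $\np'\ge\prod_{t\ge1}(1-2^{-t})\,\np$ holds on events determined by finitely many days, and so on all events. The product is positive, so $\np\ll\np'$.

\paragraph{Decomposing the market.} By (\ref{eq:decomp}), for each history $x_1^{t-1}$ there is a finite decomposition $P'_t=\sum_jp_jQ_j$ with
\begin{equation}
\label{eq:split}
\sum_jp_jR(\bb_t,Q_j)\ge\Rbar(\bb_t,P_t)-1/t .
\end{equation}
The pairs consisting of a history and such a decomposition form a Borel subset of a product of Polish spaces, with nonempty sections. By the Jankov--von Neumann theorem \cite[Proposition~7.49]{BS78}, such a set has a universally measurable selection. The selection is Borel outside a $\np'$-null Borel set of histories, on which we use the trivial decomposition instead. Divide $[0,1)$ into consecutive intervals of lengths $p_j$, and let $\widetilde Q_t(x_1^{t-1},u)=Q_j$ for $u$ in the $j$th interval.

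Draw independent uniform variables $U_1,U_2,\ldots$, and then draw each $X_t$ from $\widetilde Q_t=\widetilde Q_t(X_1^{t-1},U_t)$. The variable $U_t$ is independent of $(U_1^{t-1},X_1^{t-1})$, so the process $(X_t)$ has law $\np'$. Given the whole sequence $(U_t)$, it is a market with conditional laws $\widetilde Q_t$. Safety and Fubini's theorem therefore give
\[
\limsup_{T\to\infty}\avg R(\bb_t,\widetilde Q_t)\le\gamma\quad a.s.
\]
The conditional mean of $R(\bb_t,\widetilde Q_t)$ given $(U_1^{t-1},X_1^{t-1})$ is the left side of (\ref{eq:split}). By the martingale law, the inequality in (\ref{eq:envbounded}) holds $\np'$-a.s., and hence $\np$-a.s. \qed

\section{Proof of Theorem~\ref{thm:main}}

Without the audit all days are active, and Steps 2 and 3 are not needed.

\paragraph{Step 1: the price.} Put $d_t=c_t-\gamma$, so that $|d_t|\le D$. On an idle day $d_t=0$. On an active day, comparing $\bb_t$ with cash gives $\lambda_td_t\le2M-\lambda_t\sigma$. So the price cannot rise when it exceeds $2M/\sigma$, and $0\le\lambda_t\le\Lambda$ for all $t$. The update implies
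\[
d_t\le\sqrt t\,(\lambda_{t+1}-\lambda_t),\qquad
\lambda_td_t\ge\frac{\sqrt t}2(\lambda_{t+1}^2-\lambda_t^2)-\frac{D^2}{2\sqrt t}.
\]
For any numbers $v_t\in[0,v]$, summation by parts gives $|\sum_{t\le T}\sqrt t\,(v_{t+1}-v_t)|\le v\sqrt T$. Hence, on every market sequence,
\begin{equation}
\label{eq:price}
\sum_{t=1}^Td_t\le\Lambda\sqrt T,\qquad
\sum_{t=1}^T\lambda_td_t\ge-(\Lambda^2/2+D^2)\sqrt T .
\end{equation}
Without the audit $c_t=R(\bb_t,\Qhat_t)$. So (\ref{eq:price}) and (\ref{eq:swap}) show that PA is then $\gamma$-bounded in every stationary and ergodic market.

\paragraph{Step 2: safety.} Let the market be arbitrary. The function $f_t$ is determined by $X_1^{t-1}$. It is a uniformly convergent mixture of certificates for $\bb_t$, so it is a certificate, and $|f_t|\le K_t$. The variables $\xi_t=\int f_t\,dP_t-f_t(X_t)$ are martingale differences with conditional range at most $2K_t$. By the Hoeffding--Azuma inequality,
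\begin{equation}
\label{eq:azuma}
\np\Big(\sum_{t=1}^\tau\xi_t>a_\tau\Big)\le\frac{\delta}{\tau(\tau+1)}\qquad\text{for each }\tau\ge1.
\end{equation}
If day $\tau$ is active, then $A_\tau\le-m_\tau+2K_\tau$. If in addition $\sum_{t\le\tau}\xi_t\le a_\tau$, then
\[
\sum_{t=1}^\tau\big(R(\bb_t,P_t)-\gamma\big)
\le\sum_{t=1}^\tau\xi_t+A_\tau+\sum_{t=1}^\tau d_t
\le a_\tau-m_\tau+2K_\tau+\Lambda\sqrt\tau=0 .
\]
Each idle day lowers the sum on the left by $\sigma$. A union bound in (\ref{eq:azuma}) shows that, with probability at least $1-\delta$, this sum is never positive. By the Borel--Cantelli lemma, it is a.s.\ nonpositive on all but finitely many active days. If there are infinitely many active days, it is therefore eventually nonpositive. Otherwise it tends to $-\infty$. Thus PA is $\gamma$-safe.

\paragraph{Step 3: idle days are rare.} We include the standard bound for the aggregation, since the range of the proposals grows. Let $\eta_t=t^{-1/2}$ and
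\[
\Phi_t(\eta)=-\frac1\eta\log\sum_k2^{-k}\exp\Big(-\eta\sum_{s\le t}f_{s,k}(X_s)\Big).
\]
Hoeffding's lemma gives $f_t(X_t)\le\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)+\eta_tK_t^2/2$. By the power mean inequality $\Phi_t$ is nonincreasing in $\eta$, so these bounds telescope. For every $k$,
\begin{equation}
\label{eq:waa}
\sum_{t=1}^Tf_t(X_t)\le\sum_{t=1}^Tf_{t,k}(X_t)+k\sqrt T\log2+D^2T^{3/4}.
\end{equation}

Now let the market be stationary and ergodic, and let $I_T$ count the idle days up to $T$. Fix $k$. The proposals of expert $k$ are uniformly bounded and equicontinuous, because $\cF_k$ is finite. Since $K_t\to\infty$, they are replaced by $M$ on only finitely many days. On all later active days, (\ref{eq:net}) gives $\int f_{t,k}\,d\Qhat_t\le c_t+1/k$. On idle days $f_{t,k}-c_t\equiv-\sigma$. By (\ref{eq:swap}) and the martingale law,
\[
\sum_{t=1}^T\big(f_{t,k}(X_t)-c_t\big)\le\frac Tk-\sigma I_T+o(T)\quad a.s.
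\]
As $k$ is arbitrary, (\ref{eq:waa}) yields $\limsup_T(A_T+\sigma I_T)/T\le0$ a.s. If day $\tau$ is idle, then $A_{\tau-1}>-m_\tau$, so $\sigma I_{\tau-1}\le m_\tau+o(\tau)=o(\tau)$. Taking for $\tau$ the last idle day up to $T$ shows that $I_T=o(T)$ a.s.

\paragraph{Step 4: growth.} On active days $\ell(\bb_t,\Qhat_t)=h(\lambda_t,\Qhat_t)-\lambda_td_t$, and on idle days both sides are bounded. By Step 3, (\ref{eq:price}), (\ref{eq:swap}) and the martingale law,
\begin{equation}
\label{eq:growth}
\wbar_T\le\avg h(\lambda_t,P_t^\infty)+o(1)\le\cV(C)+\avg\zeta_t(\lambda_t)+o(1)\quad a.s.,
\end{equation}
where $\zeta_t(\lambda)=h(\lambda,P_t^\infty)-\nE\,h(\lambda,P_\infty)$. The functions $\zeta_t$ are uniformly bounded and $2D$-Lipschitz on $[0,\Lambda]$. For an integer $w\ge1$ put
\[
Y_{t,w}=\max_{0\le\lambda\le\Lambda}\Big|\frac1w\sum_{j=0}^{w-1}\zeta_{t+j}(\lambda)\Big|.
\]
The ergodic theorem, applied on finite grids of values of $\lambda$, shows that $\nE Y_{0,w}\to0$ as $w\to\infty$. For fixed $w$ and $j<w$ we have $|\lambda_{t+j}-\lambda_t|\le wD/\sqrt t$. Therefore
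\[
\avg\zeta_t(\lambda_t)=\avg\frac1w\sum_{j=0}^{w-1}\zeta_{t+j}(\lambda_t)+o(1)\le\avg Y_{t,w}+o(1),
\]
and the right side tends to $\nE Y_{0,w}$ a.s. Letting $w\to\infty$, we obtain from (\ref{eq:growth}) that $\limsup_T\wbar_T\le\cV(C)$ a.s.

Parts (a) and (b) now follow from Theorem~\ref{thm:lower}. Part (c) follows from (b) and Theorem~\ref{thm:lower}(a), because in that case $\Rbar=R$. \qed

\section{Proofs of Theorem~\ref{thm:char} and Corollary~\ref{cor:lev}}

\begin{lem}[Obstruction]
\label{lem:obs}
In any game, let $Q_0,Q_1,Q_2\in\cP(\cX)$ have pairwise disjoint supports, and suppose that one portfolio $\bb^1$ is the unique minimizer of $\ell(\cdot,Q_i)$ for $i=0,1,2$. Suppose that $\phi(s)\eqdef R(\bb^1,(1-s)Q_1+sQ_2)$ has a limit $\phi(0+)\ne\phi(0)$. Then for each integer $q\ge2$ there is no $\gamma$-universal strategy at
\[
\gamma=\Big(1-\frac1q\Big)R(\bb^1,Q_0)+\frac{\phi(0)+\phi(0+)}{2q}.
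\]
\end{lem}

\begin{proof}
Put $\theta=|\phi(0+)-\phi(0)|/8$. Since $\phi$ is bounded, there is $J\ge2M$ with
\begin{equation}
\label{eq:phi}
|\phi(s)-\phi(0+)|\le\theta+Js\qquad(0<s\le1).
\end{equation}
Put $\eta=\theta/J$. Call a sequence of primes $q<N_1<N_2<\cdots$ \emph{admissible} if $N_j\ge2^j/\eta$ for all $j$.

\emph{The markets.} Let $U_0$ be uniform modulo $q$ and $U_j$ uniform modulo $N_j$, all independent. For $k\in\{0,1,\ldots,\infty\}$ define a market $\nM_k$ as follows. Day $t$ is \emph{special} if $t\equiv U_0\pmod q$, and has type 0 otherwise. A special day has type 2 if $t\equiv U_j\pmod{N_j}$ for some $1\le j\le k$, and type 1 otherwise. Given all the $U_j$, the market vectors are independent, with law $Q_i$ on days of type $i$. The type of a day can be read from its market vector.

The moduli are pairwise coprime, so adding one to every coordinate is an ergodic rotation of the product of the cyclic groups. Each $\nM_k$ is a factor of the product of this rotation with an i.i.d.\ sequence, and so is stationary and ergodic. The days of type 2 have density at most $q^{-1}\sum_j1/N_j\le\eta/q$.

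\emph{The risk of always playing $\bb^1$.} Put
\[
\gamma_{\rm fin}=(1-1/q)R(\bb^1,Q_0)+\phi(0)/q,\qquad
\gamma_\infty=(1-1/q)R(\bb^1,Q_0)+\phi(0+)/q .
\]
For finite $k$ the types are periodic. After one period, $P_t=Q_i$ on days of type $i$. So the average risk of $\bb^1$ converges to a number within $2M\eta/q\le\theta/q$ of $\gamma_{\rm fin}$.

Under $\nM_\infty$, the first $q$ days reveal $U_0$. After that, $P_t=Q_0$ on days of type 0, and $P_t=(1-s_t)Q_1+s_tQ_2$ on special days. Here $s_t$ is the probability of type 2 given the earlier types. We claim that $s_t>0$ a.s. Fix a pattern of types on days $1,\ldots,t-1$ that has probability $\pi>0$ and makes day $t$ special. Choose $j$ with $N_j>t/\pi$. With positive probability the pattern occurs and $U_j\notin\{1,\ldots,t-1\}$. For these values of $U_j$, the first $t-1$ types do not depend on $U_j$. By independence, the pattern also occurs together with $U_j=t$ with positive probability. This proves the claim.

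By the martingale law, the sum of $s_t$ over the special days up to $T$ is at most $\eta T/q+o(T)$. By the claim, (\ref{eq:phi}) applies on every special day after day $q$. So all limit points of the average risk of $\bb^1$ lie within $(\theta+J\eta)/q=2\theta/q$ of $\gamma_\infty$.

Let $\epsilon_0=\theta/q$. The threshold $\gamma$ is the midpoint of $\gamma_{\rm fin}$ and $\gamma_\infty$, at distance $4\epsilon_0$ from each. If $\phi(0)<\phi(0+)$, then $\bb^1$ is $\gamma$-bounded under $\nM_k$ for every finite $k$, while under $\nM_\infty$ its average risk has lower limit at least $\gamma+2\epsilon_0$. If $\phi(0)>\phi(0+)$, the two conclusions are exchanged.

\emph{The behavior of a universal strategy.} Suppose that $\bS$ is $\gamma$-universal, and put $u_T=\avg\Delta(\bb_t,\bb^1)$. By compactness and uniqueness of the minimizer, for each $\epsilon>0$ there is $\kappa>0$ with
\[
\ell(\bb,Q_i)-\ell(\bb^1,Q_i)\ge\kappa\big(\Delta(\bb,\bb^1)-\epsilon\big)\qquad\text{for all }\bb\text{ and }i.
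\]
Applying the martingale law conditionally on the types gives
\begin{equation}
\label{eq:forced}
\wbar_T(\bS)-\wbar_T(\bb^1)\ge\kappa(u_T-\epsilon)-o(1)\quad a.s.
\end{equation}
So $u_T\to0$ a.s.\ in the markets where $\bb^1$ is $\gamma$-bounded. In the other markets, (\ref{eq:basic}) and the $\gamma$-boundedness of $\bS$ force $\liminf_Tu_T\ge2\epsilon_0$ a.s.

Let $E_T=\{u_T\le\epsilon_0\}$ if $\phi(0)<\phi(0+)$, and let $E_T$ be the complement of this event otherwise. It is an event of the first $T$ days, and its definition does not involve the primes. For every admissible sequence, as $T\to\infty$,
\begin{equation}
\label{eq:dich}
\nM_k(E_T)\to1\quad(k<\infty),\qquad\nM_\infty(E_T)\to0 .
\end{equation}

\emph{Choosing the primes.} The market $\nM_k$ depends only on $N_1,\ldots,N_k$. For $k=0,1,\ldots$, having chosen these, pick $T_k$ larger than the earlier times with $\nM_k(E_{T_k})\ge3/4$. Then pick a prime $N_{k+1}$, larger than $q$ and the earlier primes, with $N_{k+1}\ge2^{k+1}\max\{4T_k,1/\eta\}$. The resulting sequence is admissible. With the same variables $U_j$, the types of the first $T_k$ days under $\nM_k$ and $\nM_\infty$ differ with probability at most $\sum_{j>k}T_k/N_j\le1/4$. So $\nM_\infty(E_{T_k})\ge1/2$ for all $k$, contradicting (\ref{eq:dich}).
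\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\emph{Sufficiency.} By Theorem~\ref{thm:main}, only the case $\rho\le\Ent$ remains. Run PA with the audit for $\Ent$. It is $\gamma$-safe for $\Ent$, and hence for $\rho$. If $\bb$ minimizes $\ell(\cdot,Q)$, then the derivative of $\ell(\cdot,Q)$ at $\bb$ in the direction of $\bb^0$ is nonnegative. This says that $(1+r)\int e^{\omega(\bb,x)}Q(dx)\le1$, so the entropic risk of $\bb$ is at most $\gamma_0<\gamma$. Thus $h(\lambda,Q)\le h(0,Q)$ for all $\lambda\ge0$, and the average loss of PA tends to $\nE\,h(0,P_\infty)$. By (\ref{eq:weak}) with $\lambda=0$, no strategy does better.

\emph{Necessity.} Suppose that $\rho\le\Ent$ fails. After a translation, there is a law $\nu$ with $\Ent(\nu)<0<\rho(\nu)$. Use the game with one stock in which $r=0$, $\cB=[0,1]$, $g(b,x)=1-b+bx$, and $\cX\subset(0,\infty)$ is a sufficiently large compact interval. Identify the law of $X$ with that of $Z=-\log X$, which is the loss of $\bb^1=1$. We have
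\[
\ell(b,Q)-\ell(1,Q)=-\nE\log\big(b+(1-b)e^Z\big)\ge(1-b)(1-\nE e^Z).
\]
So $\bb^1$ is the unique minimizer whenever $\Ent(Z)<0$. Take $Q_0=\nu$.

Suppose that $\rho$ is discontinuous at $\mu$ in $\cP([-K,K])$. For $z=\pm(K+1)$, the limit of $\rho((1-s)\mu+s\delta_z)$ as $s\downarrow0$ exists by monotonicity. If both limits were $\rho(\mu)$, Lemma~\ref{lem:sandwich} would give continuity at $\mu$. Choose a $z$ for which the limit is different. Translate $\mu$ and $z$ together until they lie strictly to the left of both $0$ and the support of $\nu$. Lemma~\ref{lem:obs} applies with $Q_1=\mu$ and $Q_2=\delta_z$. Its threshold is positive for large $q$, because $\rho(\nu)>0$. This proves (a), and shows that continuity is necessary in (b).

Finally, suppose that mixture concavity fails at $\mu=p\mu'+(1-p)\mu''$. Translate these laws as above and put $Q_1=\mu$. Then
\[
\Rbar(\bb^1,Q_1)\ge p\rho(\mu')+(1-p)\rho(\mu'')>\rho(\mu).
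\]
Take the market $\nM_0$ from the proof of Lemma~\ref{lem:obs}, which uses only $Q_0$ and $Q_1$. Choose $q$ so large that $\gamma=(1-1/q)\rho(\nu)+\rho(\mu)/q$ is positive. Always playing $\bb^1$ is $\gamma$-bounded in this market. By (\ref{eq:forced}), a $\gamma$-universal strategy has $u_T\to0$ a.s. By Lemma~\ref{lem:env},
\[
\avg\Rbar(\bb_t,P_t)\to\Big(1-\frac1q\Big)\Rbar(\bb^1,Q_0)+\frac1q\Rbar(\bb^1,Q_1)>\gamma\quad a.s.
\]
By Theorem~\ref{thm:lower}(b), the strategy is not $\gamma$-safe.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lev}]
For coherent $\rho$ put $\chi(p)=\rho((1-p)\delta_0+p\delta_1)$, a nonnegative nondecreasing function. Suppose that $\chi(0+)=0$. Represent a weakly convergent sequence of laws on $[-K,K]$ by variables $Z_k\to Z$ a.s. By coherence, for every $\epsilon>0$,
\[
|\rho(Z_k)-\rho(Z)|\le\rho(|Z_k-Z|)\le\epsilon+2K\chi\big(\np(|Z_k-Z|>\epsilon)\big)\to\epsilon .
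\]
So $\rho$ is continuous and Theorem~\ref{thm:main}(a) applies. The statement on safety in (b) follows from Lemma~\ref{lem:env} and Theorem~\ref{thm:lower}(b).

For the negative statements, set $x_i=1$ for $i\ge2$, and describe laws on $\cX$ through $y=x_1-1-r$. Let $\bb^1$ be the portfolio with $b_1^+=L$. Its loss $z(y)=-\log(1+r+Ly)$ is strictly decreasing, and $z(0)=\gamma_0$. For $\bb\ne\bb^1$, (\ref{eq:lev}) gives $g(\bb^1,x)-g(\bb,x)\ge cy$ with $c=L-b_1^++b_1^->0$. Using $-\log u\ge1-u$, we get
\[
\ell(\bb,Q)-\ell(\bb^1,Q)\ge c\,\Gamma(Q),\qquad\Gamma(Q)\eqdef\int\frac{y}{1+r+Ly}\,dQ .
\]
So $\bb^1$ is the unique minimizer whenever $\Gamma(Q)>0$. Fix $0<v\le(B-r)/4$, so that every $y\in[-v,4v]$ is allowed. Below, $0<\epsilon<v$.

Let $\rho$ be coherent with $\chi(0+)>0$. Take
\[
Q_0=(1-p)\delta_\epsilon+p\delta_{-v},\qquad Q_1=\delta_{3v},\qquad Q_2=\delta_{2v}.
\]
Then $\phi(s)=z(3v)+\chi(s)(z(2v)-z(3v))$ jumps at $0$. For all $p>0$ we have $R(\bb^1,Q_0)\ge z(\epsilon)+\chi(0+)(z(-v)-z(\epsilon))$, which exceeds $\gamma_0$ for small $\epsilon$. Fix such an $\epsilon$, and then take $p>0$ so small that $\Gamma(Q_0)>0$.

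For $\rho=\VaR_\alpha$ take
\[
Q_0=\tfrac\alpha2\delta_v+(1-\tfrac\alpha2)\delta_{-\epsilon},\qquad
Q_1=\alpha\delta_{4v}+(1-\alpha)\delta_{3v},\qquad Q_2=\delta_{2v},
\]
with $\epsilon$ so small that $\Gamma(Q_0)>0$. Then $R(\bb^1,Q_0)=z(-\epsilon)>\gamma_0$, while $\phi(0)=z(4v)$ and $\phi(0+)=z(3v)$.

In both cases Lemma~\ref{lem:obs} applies, and its threshold exceeds $\gamma_0$ for large $q$. For the last assertion, choose the laws of $y$ at $r=0$ with $v=B/5$. The inequalities $\Gamma(Q_i)>0$ and $R(\bb^1,Q_0)>0$, and the jump of $\phi$, persist for all small $r>0$. The threshold is then positive for large $q$.
\end{proof}

\end{document}
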